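\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Multi-Domain Causal Discovery in Bijective Causal Models:\\ A Short Proof via Bayes' Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study causal discovery from several domains that share their causal functions but may differ in their noise distributions. For bijective generation mechanisms (BGM), Jalaldoust, Salehkaleybar, and Kiyavash proved that the normalized vector of conditional densities of the effect is independent of the cause in every domain. We give a short proof of their theorem. For a fixed value of the cause, this vector is the posterior distribution of a uniformly random domain index given the effect. Under BGM, observing the effect is the same as observing the noise, so the vector is a function of the noise alone. The proof needs neither Jacobians nor the notion of similar random variables, and it also covers discrete, mixed-type, and multivariate data.
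\end{abstract}

\section{Introduction}
Telling cause from effect is a basic task in the empirical sciences, and it must often be done without experiments. In general, one observational distribution determines the causal diagram only up to Markov equivalence \citep{pearl}, which leaves $X\to Y$ and $Y\to X$ indistinguishable. One remedy is to restrict the mechanisms, for instance to linear functions with non-Gaussian noise \citep{shimizu} or to non-linear functions with additive noise \citep{hoyer}.

Another remedy is to use data from multiple domains. \citet{peters} search for predictors given which the distribution of the target is the same in all domains. \citet{ghassami} let the noise distributions vary and keep linear causal functions fixed. \citet{hm} recover latent sources by learning the posterior of the domain index, and \citet{monti} build on this to orient edges, by testing whether a recovered noise is independent of the candidate cause. \citet{jsk} work with the bijective generation mechanisms (BGM) of \citet{nasr}. They define a statistic $\Gamma_{X\to Y}$ from the conditional densities, and their main theorem says that it is independent of $X$ whenever $X\to Y$. Their proof is the only one we know of. More recently, \citet{ml} obtained identifiability of the whole graph from three sufficiently different domains. They cancel a Jacobian to show that another statistic, a ratio of score differences at a sink, depends only on the noise of that sink.

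\subsection*{Contribution}
We give a simpler proof of Theorem 1 of \citet{jsk}, under the same assumptions. The original proof introduces a similarity relation between random variables and shows that it is an equivalence relation (their Lemma 1). It then shows that the conditionals of $Y$ are pairwise similar (Proposition 1), that similar variables have identically distributed normalized density vectors (Proposition 2, by the change-of-variables formula), and that this equality of distributions yields independence (Proposition 3). We replace this chain with one application of Bayes' rule. We obtain the stronger conclusion that $\Gamma_{X\to Y}$ is almost surely a function of the noise, and we never use differentiability.

The ingredients are classical. The normalized density vector is the posterior under a uniform prior, and it underlies the standard measure of \citet{blackwell}. Its invariance under a diffeomorphism is derived, through the Jacobian, in the proof of Proposition 2 of \citet{jsk}. Deducing independence from the fact that a statistic depends only on the noise is also the strategy of \citet{monti} and \citet{ml}. Our contribution is the observation that the posterior interpretation, applied with the cause held fixed, proves the whole theorem.

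Section \ref{sec:prelim} fixes the notation. Section \ref{sec:id} states the theorem and its discrete and multivariate extensions, and Section \ref{sec:concl} concludes. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We adopt the setting of \citet{jsk}. The $m$ domains are probability measures $\mathcal{M}=\{\PP^1,\dots,\PP^m\}$ on one measurable space $(\Omega,\Sigma)$. Random variables take values in Borel subsets of Euclidean spaces, and $\PP^i_V$ is the distribution of $V$ in domain $i$.

\begin{defn}\label{def:scm}
A multi-domain structural causal model consists of assignments $V_j\gets f_j(\mathbf{PA}_j,E_j)$, $1\le j\le n$, where the parent sets $\mathbf{PA}_j$ define an acyclic graph on $V_1,\dots,V_n$. The functions $f_j$ are measurable and common to all domains. The noises $E_1,\dots,E_n$ are mutually independent under each $\PP^i\in\mathcal{M}$.
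\end{defn}

In the bivariate case, $X\to Y$ means that $Y=f(X,E)$ for one measurable function $f:\mathcal{X}\times\mathcal{E}\to\mathcal{Y}$, with $E\indep X$ under each $\PP^i$. The distributions of both $X$ and $E$ may change with the domain.

\section{Identification Result}\label{sec:id}
As in \citet{jsk}, we assume positivity, i.e., the measures in $\mathcal{M}$ have the same null sets. We begin with continuous variables, for which $(X,Y)$ has a joint density in each domain, and we write $p^i_{Y|X}$ for the conditional density in domain $i$.

\begin{assm}[bijective generation mechanisms]\label{assm:bgm}
Each map $f(x,\cdot)$, $x\in\mathcal{X}$, is a differentiable bijection with a differentiable inverse.
\end{assm}

\subsection{A Necessary Condition Implied by BGM}
\begin{defn}\label{def:gamma}
Let $\Gamma_{X\to Y}:=\gamma(X,Y)$, where $\gamma=(\gamma_1,\dots,\gamma_m)$ is given by
\begin{equation}
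\gamma_i(x,y):=\frac{p^i_{Y|X}(y|x)}{\sum_{l=1}^m p^l_{Y|X}(y|x)},
\end{equation}
with $\gamma_i:=1/m$ where the denominator vanishes.\footnote{Definition 9 of \citet{jsk} draws $x$ from the distribution of $X$, draws $y$ from that of $Y$ given $X=x$, and evaluates $\gamma(x,y)$. In each domain this pair is distributed as $(X,Y)$, so both definitions give the same joint distribution of $(X,\Gamma_{X\to Y})$. The form above is the one computed in their Section 4.1.}
\end{defn}

\begin{thm}\label{thm:main}
Let $X$ and $Y$ be continuous, and suppose that $X\to Y$ under Assumption \ref{assm:bgm}. Then there is a measurable function $\varphi$ such that, under each $\PP^i\in\mathcal{M}$,
\begin{equation}\label{eq:main}
\Gamma_{X\to Y}=\varphi(E)\ \text{ almost surely},\qquad\text{and hence}\qquad \Gamma_{X\to Y}\indep X.
\end{equation}
Consequently, under BGM, dependence between $\Gamma_{X\to Y}$ and $X$ in any one domain rules out $X\to Y$.
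\end{thm}

The last sentence is Theorem 1 of \citet{jsk}. In words, the reason is as follows. Pick a domain uniformly at random, draw $E$ from it, and reveal $f(x,E)$ for a known value $x$. The posterior distribution of the domain is then $\gamma(x,f(x,E))$. Since $f(x,\cdot)$ is invertible, we could as well have revealed $E$, and the posterior given $E$ does not involve $x$.

Note that the random domain is only a device of the proof and adds no assumption to the model. We hold $x$ fixed because a random $X$ could carry information of its own about the domain.

\subsection{Discrete Case}
The proof uses the continuous setting and Assumption \ref{assm:bgm} only through the following consequences.

\begin{assm}\label{assm:general}
Each map $f(x,\cdot)$ is a bijection with a measurable inverse. The conditional distributions of $Y$ given $X$ have jointly measurable densities $p^i_{Y|X}$ with respect to one $\sigma$-finite measure $\lambda$ on $\mathcal{Y}$.
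\end{assm}

\begin{prop}\label{prop:general}
If $X\to Y$ under Assumption \ref{assm:general}, then \eqref{eq:main} holds in every domain.
\end{prop}

When $E$ is discrete and each $f(x,\cdot):\mathcal{E}\to\mathcal{Y}$ is bijective, $\mathcal{Y}$ is countable and every map on it is measurable. Assumption \ref{assm:general} then holds with the counting measure, which gives Proposition 4 of \citet{jsk}. Mixed-type data are covered by products of Lebesgue and counting measures. Those authors mention in a footnote that such a unified treatment is possible.

\subsection{Multivariate Case}
Let $\mathbf{ND}_j$ be the set of variables other than $V_j$ and its descendants. It contains $\mathbf{PA}_j$.

\begin{prop}\label{prop:mult}
In the model of Definition \ref{def:scm}, suppose that Assumption \ref{assm:general} holds for each $f_j$, with $X=\mathbf{PA}_j$ and $Y=V_j$. Then, in every domain,
\begin{equation}
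\Gamma_{\mathbf{PA}_j\to V_j}\indep\mathbf{ND}_j\qquad\text{for all } j,
\end{equation}
and the $n$ statistics $\Gamma_{\mathbf{PA}_j\to V_j}$ are mutually independent.
\end{prop}

In particular, a set $\mathbf{S}$ is not the parent set of $V_j$ if $\Gamma_{\mathbf{S}\to V_j}$ and $\mathbf{S}$ are dependent in some domain. This is the rejection rule of Proposition 5 of \citet{jsk}.

\section{Conclusion}\label{sec:concl}
We showed that, under BGM, the statistic $\Gamma_{X\to Y}$ is the posterior of the domain index given the noise. Its independence from the cause is therefore inherited from the noise, for continuous and discrete data alike. Like the original theorem, our result concerns soundness at the population level. It does not guarantee that every wrong diagram is rejected, nor does it address the error from estimating the densities.

\newpage
\appendix
\begin{center}
\textbf{\Large Appendix}
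\end{center}

\subsection*{Proof of Theorem \ref{thm:main}}
Draw $D$ uniformly from $\{1,\dots,m\}$, and then draw an outcome from $\PP^D$. Let $\QQ$ be the resulting probability measure, and define $\varphi=(\varphi_1,\dots,\varphi_m)$ by $\varphi_i(E)=\QQ(D=i\mid E)$.

Since $E\indep X$, the variable $f(x,E)$ has density $p^i_{Y|X}(\cdot|x)$ under each $\PP^i$, for almost every $x$. (By positivity, ``almost every $x$'' means the same in all domains.) For each such $x$ we have, $\QQ$-almost surely,
\begin{equation}\label{eq:key}
\gamma_i\big(x,f(x,E)\big)=\QQ\big(D=i\mid f(x,E)\big)=\QQ(D=i\mid E)=\varphi_i(E).
\end{equation}
The first equality is Bayes' rule. The second holds because, by Assumption \ref{assm:bgm}, $E$ and $f(x,E)$ are measurable functions of each other.

Fix a domain $k$. As $\QQ(D=k)>0$, the two ends of \eqref{eq:key} also agree $\PP^k$-almost surely. By $E\indep X$ and Fubini's theorem,
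\begin{equation}
\PP^k\big(\Gamma_{X\to Y}\ne\varphi(E)\big)=\int\PP^k\big(\gamma(x,f(x,E))\ne\varphi(E)\big)\,\PP^k_X(dx)=0.
\end{equation}
Thus $\Gamma_{X\to Y}$ almost surely equals $\varphi(E)$, which is independent of $X$. \qed

\begin{rem}\label{rem:facts}
For completeness, we verify the two textbook facts used above.

\emph{The density of $f(x,E)$.} Both $\PP^i(f(x,E)\in B)$ and $\int_B p^i_{Y|X}(y|x)\,dy$, when integrated over $x\in A$ against $\PP^i_X$, give $\PP^i(X\in A,Y\in B)$. Hence, for almost every $x$, they agree on all of the countably many rational boxes $B$, and these determine a distribution.

\emph{Bayes' rule.} If $Z$ has density $q^i$ given $D=i$, then $Z$ has density $\frac1m\sum_l q^l$ under $\QQ$. Integrating $q^i/\sum_l q^l$ against this density over a set $B$ gives $\frac1m\int_B q^i(y)\,dy=\QQ(D=i,Z\in B)$. This is the defining property of $\QQ(D=i\mid Z)$.
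\end{rem}

\subsection*{Proof of Proposition \ref{prop:general}}
The proof of Theorem \ref{thm:main} and Remark \ref{rem:facts} apply with $\lambda(dy)$ in place of $dy$. The second equality in \eqref{eq:key} now follows from Assumption \ref{assm:general}. \qed

\subsection*{Proof of Proposition \ref{prop:mult}}
By acyclicity, each variable is a function of its own noise and the noises of its ancestors. So $\mathbf{ND}_j$ is a function of noises other than $E_j$, which gives $E_j\indep\mathbf{ND}_j$ and, in particular, $E_j\indep\mathbf{PA}_j$. By Proposition \ref{prop:general}, with $X$ constant if $\mathbf{PA}_j$ is empty, $\Gamma_{\mathbf{PA}_j\to V_j}$ is almost surely a function of $E_j$. Both claims now follow from the corresponding independence of the noises. \qed

\end{document}
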